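# Stateful Switch Revisited: An Elementary and Tight Privacy Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The StaSwitch mechanism of Ye, Hu, Huang, Au and Xue protects a time series by switching values inside a sliding window. Their main theorem asserts $(\epsilon,\delta)$ local differential privacy in the temporal setting (TLDP). We show that this theorem is false as stated, and we give an elementary proof of a sharp correction. The original argument presupposes that the two exchanged values can be located in the output. Under this assumption, and with the published $\delta$, we prove that a budget $\epsilon\ge0$ is valid exactly when $p^2\le e^\epsilon q(p+q)+\delta$, where $p$ and $q$ are the perturbation probabilities. This recovers the published guarantee for all parameters at which it holds under that assumption, and it asymptotically halves the budget for small $q$. The proof only asks whether none, one or both of the two values move.

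## I. Introduction

Readings from medical sensors and utility meters are sensitive, but they lose their use when noise is added to them. The TLDP model [2] therefore keeps the values and hides their timestamps. StaSwitch [1] does this by randomly switching the current value with a later one, while delaying no value by more than $k-1$ timestamps.

The privacy theorem of StaSwitch [1, Theorem 4.3] has two issues. First, its proof is indirect. It sets up a nonlinear recurrence for the delays, derives $2k-1$ allocating probabilities, orders them by two lemmas whose proofs are omitted, and estimates the solution of the recurrence. Second, the statement is false. The proof treats the probability of an output as a product of two allocating probabilities, which is not valid.

**Example: One Switch.** Two nearby values can trade places in a single switch. For fixed $k$ and small $q$, this has probability about $q$, whereas the product formula gives about $q^2$.

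**We therefore do not prove the theorem as printed, and no such proof exists.** We make the following three contributions instead.

- We find the exact privacy budget for neighbors whose exchanged values can be located in the output (Theorem 3.4). The proof needs no delay distribution, no allocating distribution and no monotonicity lemma.
- We deduce the theorem of [1] for these neighbors, with its own $\epsilon$ and $\delta$, for exactly the parameters at which it is true (Corollary 3.5). We also give a guarantee with a larger $\delta$ for arbitrary neighbors (Corollary 3.6).
- We show that neither the restriction on neighbors nor the restriction on parameters can simply be dropped.

Section II fixes the setting, Section III contains the proof, and Section IV gives the counterexamples. Sections V and VI discuss related work and conclude.

## II. Problem Definition and Preliminaries

### A. Privacy Model

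A time series is an infinite sequence $S=(S_1,S_2,\dots)$. The window length is $k\ge2$, and we write $m=k-1$.

**Definition 2.1 (Neighboring Time Series).** $S$ and $S'$ are *neighbors* if $S'$ arises from $S$ by exchanging $S_i$ and $S_j$, where $0<j-i\le m$. They are *traceable* if, moreover, each of these two values occurs only once in $S$ among the positions in $[i-2m,\,j+2m]$.

**Definition 2.2 ($(\epsilon,\delta)$-TLDP [1]).** A mechanism $\mathcal A$ satisfies $(\epsilon,\delta)$-TLDP if
$$\Pr[\mathcal A(S)=R]\le e^\epsilon\Pr[\mathcal A(S')=R]+\delta \tag{1}$$
for all neighbors $S,S'$ and every output $R$.

### B. Perturbation Protocol of StaSwitch

Fix $p,q>0$ with $p+mq=1$. *Item* $a$ is the entry that starts at position $a$, and its *deadline* is $a+m$. Draw independent *proposals* $Z_1,Z_2,\dots$ with
$$\Pr[Z_t=t]=p,\qquad \Pr[Z_t=t+l]=q\quad(1\le l\le m).$$
At step $t=1,2,\dots$, the item at position $t$ is the *head*.

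1. If $Z_t>t$ and $Z_t$ is at most the head's deadline, switch the head with the item at position $Z_t$. We say that this item and its position are *picked*.
2. Release the value now at position $t$.

A head already delayed by $b$ thus stays with probability $p+bq$, and moves to each of the next $m-b$ positions with probability $q$. This is the rule of [1, Eq. 9]. As in the text of [1], $b$ is the total delay of the moving value, so Line 6 of Algorithm 2 there is read as $b_j=b_i+j-i$.

From now on $\mathcal A$ is StaSwitch, and $\pi(a)$ is the release time of item $a$. An item moves only when it is the head or is picked, and a picked item is released at once. Also $|\pi(a)-a|\le m$. Hence, for traceable neighbors, each exchanged value occurs exactly once in the output positions $[i-m,j+m]$, and **the output determines $\pi(i)$ and $\pi(j)$**. This is our only use of traceability. It is also what [1] presupposes when it reads these two timestamps from $R$.

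### C. The Published Guarantee

For $k\ge3$, Theorem 4.3 of [1] asserts $(\epsilon_0,\delta_0)$-TLDP with
$$\epsilon_0=\ln\frac{p^2/\sigma-(p^2-p+2)}{qD},\qquad \delta_0=\max_{1\le l\le m}\mathcal P_{-l},$$
where
$$D=1+q-\frac{k(1-p)q}{2(1+q)}-\frac q{2-p},$$
$$\sigma=\frac{(1-p)(1+p+q)(2-p)-q}{2(k-2)(1+q)(2-p)}+\frac{(k-3)q^2(1-q)^{k-1}}2 .$$
The numbers $\mathcal P_{-l}$ are defined in [1, Eqs. 10–12] from a probability distribution $(P_b^0,\dots,P_b^m)$. We need only the defining relations
$$\mathcal P_{-l}=q_l\prod_{h=l+1}^m(1-q_h),\qquad q_l=q\sum_{h=0}^{m-l}P_b^h,\qquad P_b^0=\prod_{h=1}^m(1-q_h). \tag{2}$$
These quantities are used only to compare our theorem with the published one.

## III. Privacy Analysis of StaSwitch

Fix neighbors $S,S'$ with exchanged positions $i<j$. Lemma 3.1 compares the runs in which items $i$ and $j$ both stay with those in which they trade places. Lemmas 3.2 and 3.3 show that every other pair of release times has probability at most $q/(2-p)$. Theorem 3.4 combines them.

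### A. Staying and Trading Places

Let $F=\{\pi(i)=i,\ \pi(j)=j\}$ and $G=\{\pi(i)=j,\ \pi(j)=i\}$.

**Lemma 3.1.** For every measurable set $O$ of outputs,
$$\Pr[\mathcal A(S')\in O,\ G]=\frac{q\,(p+(j-i)q)}{p^2}\,\Pr[\mathcal A(S)\in O,\ F].$$

*Proof.* Run the mechanism on $S$ with no switch at steps $i$ and $j$. Let $N$ be the event that this run picks neither position $i$ nor position $j$, and that its output lies in $O$. It is independent of $(Z_i,Z_j)$. The event on the right is
$$N\cap\{Z_i=i\}\cap\{Z_j=j\},$$
and the event on the left is
$$N\cap\{Z_i=j\}\cap\{Z_j\notin(j,i+m]\}.$$
Indeed, in the latter the switch at step $i$ undoes the exchange, and all other items move as before. The two probabilities are $p^2\Pr[N]$ and $q(p+(j-i)q)\Pr[N]$. ∎

### B. All Other Allocations

**Lemma 3.2 (One Item Moves).** If $\{a,a'\}=\{i,j\}$ and $\alpha\ne a$, then
$$\Pr[\pi(a)=\alpha,\ \pi(a')=a']\le\frac q{2-p}.$$

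*Proof.* We may assume $\alpha\ne a'$ and $|\alpha-a|\le m$. The event forces $Z_{a'}=a'$. If $\alpha<a$, it also forces $Z_\alpha=a$, so its probability is at most $pq\le q/(2-p)$.

Let $\alpha>a$, and put $I=\{t:a<t<\alpha,\ t\ne a'\}$. The *route* of item $a$ consists of the set $C\subseteq I$ of intermediate steps at which it is the head, and its position $u\in[\alpha,a+m]$ just before step $\alpha$. A route prescribes $Z_t$ for $t\in\{a\}\cup C$, which has probability $q^{1+|C|}$. It also requires $Z_\alpha=u$ if $u>\alpha$, and $Z_\alpha\notin(\alpha,a+m]$ if $u=\alpha$. The probabilities of these last requirements sum to $1$ over $u$.

Condition on the requirements of one route and on $Z_{a'}=a'$. Call $t\in I\setminus C$ a *threat* if $Z_t$ is the position of item $a$ at step $t$ along the route. Threats occur independently, each with probability $q$.

Suppose the last threat is $t$, an event that involves no proposal before $t$. No prescribed proposal equals $t$, so with probability at least $\theta=(1-q)^m$ no earlier proposal equals $t$. In that case item $t$ is the head at step $t$ and follows its proposal, so the route fails. Hence the route is followed with conditional probability at most $1-\theta+\theta(1-q)^{|I|-|C|}$.

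Summing over routes bounds the probability in the lemma by $pqK$, where
$$\begin{aligned}
K&=\sum_{C\subseteq I}q^{|C|}\bigl(1-\theta+\theta(1-q)^{|I|-|C|}\bigr)=(1-\theta)(1+q)^{|I|}+\theta\\
&\le(1+q)^m+(1-q)^m-(1-q^2)^m\le\sum_{r\ge0}(mq)^{2r}=\frac1{p(2-p)}.
\end{aligned}$$
The last inequality uses the binomial theorem, $(1-q^2)^m\ge1-mq^2$, and $2\binom m{2r}\le m^{2r}$ for $r\ge2$. ∎

**Lemma 3.3 (Both Items Move).** Let $q\le p^2$. If $\alpha\ne i$, $\beta\ne j$ and $(\alpha,\beta)\ne(j,i)$, then
$$\Pr[\pi(i)=\alpha,\ \pi(j)=\beta]\le q/2.$$

*Proof.* Assume $\alpha\ne\beta$, and call these the *targets* of items $i$ and $j$. Either item is *misplaced* when it is not at its target, and its *slack* is its deadline minus its position. A state is *crossed* if each item is at the other's target. The nondecreasing function $g(r)=q(1+q)^{\max\{r-1,0\}}$ satisfies
$$g(r)=q\Bigl(1+\sum_{h=1}^{r-1}g(h)\Bigr).$$

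We claim that, given the steps so far, the probability of releasing both items at their targets is at most $q$ in a crossed state. In any other state, we claim it is at most the product of $g(\text{slack})$ over the misplaced items.

Use backward induction on the next step $t$. The claim is trivial if $t>\max\{\alpha,\beta\}$ or a misplaced item has been released. Otherwise there are three cases.

- *Step $t$ is the target of a misplaced item.* That item must be picked, which has probability at most $q=g(0)$. This settles a crossed state. In an uncrossed state, the other item either does not move or remains misplaced with less slack, so its factor does not grow.
- *Step $t$ is not a target, and the head is one of the two items, with slack $r$.* Let $\gamma\ge q$ be the other item's factor, taken as $1$ if it is at its target. The head must move without picking that item. At most one such move reaches the head's target or makes the state crossed, because the latter requires the other item to occupy that target. After this move the bound is at most $\gamma$. The other moves give bounds $g(h)\gamma$ with distinct slacks $h<r$. Since $g$ is nondecreasing and $g(0)\le1$, the total is at most $q\gamma\bigl(1+\sum_{h=1}^{r-1}g(h)\bigr)=g(r)\gamma$.
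- *Otherwise*, success requires that neither item move, and the bound is unchanged.

For the initial state the claim gives $g(m)^2$. Put $s=\sqrt q\le p$, so that $(m-1)q\le1-s-s^2$. Then
$$g(m)^2\le q\bigl(se^{1-s-s^2}\bigr)^2\le q\sqrt e/4<q/2,$$
because the concave function $\ln s-s-s^2$ is largest at $s=1/2$. ∎

### C. Privacy Guarantee

**Theorem 3.4.** Let $q\le p^2$, $\epsilon\ge0$ and $\delta\ge q/(2-p)$. StaSwitch satisfies (1) for all traceable neighbors and all outputs if and only if
$$p^2\le e^\epsilon q(p+q)+\delta. \tag{3}$$
In particular, $\epsilon=\ln(p/q)$ suffices.

*Proof.* Assume (3), and let $X=\Pr[\mathcal A(S)=R]>0$. The output $R$ determines $(\pi(i),\pi(j))$.

- If this pair is $(i,j)$, then $X\le p^2$. Multiplying (3) by $X/p^2$ and applying Lemma 3.1 gives (1).
- If it is $(j,i)$, Lemma 3.1 with $S$ and $S'$ interchanged gives $X\le\Pr[\mathcal A(S')=R]$, because $q(p+(j-i)q)\le q\le p^2$.
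- Otherwise $X\le q/(2-p)\le\delta$ by Lemma 3.2 or Lemma 3.3.

Conversely, take $S=R=(1,2,0,0,\dots)$ and $S'=(2,1,0,0,\dots)$. The two probabilities in (1) are $p^2$ and $q(p+q)$, so (1) is (3). ∎

The published parameters meet the hypotheses of Theorem 3.4 whenever they define a nonnegative budget.

**Corollary 3.5.** Let $k\ge3$, and let $\epsilon_0$ be defined and nonnegative. The published guarantee holds for all traceable neighbors if and only if $(\epsilon_0,\delta_0)$ satisfies (3). This is the case whenever $p^2\ge6q$ or $e^{\epsilon_0}\ge3+\sqrt{6k+3}$.

*Proof.* By (2), $\mathcal P_{-m}=qP_b^0$, and telescoping gives
$$1=P_b^0+\sum_{l=1}^m\mathcal P_{-l}\le\delta_0/q+m\delta_0.$$
Thus $\delta_0\ge q/(2-p)$. Since $m\ge2$ and $q\le1/2$, the ratio
$$\frac\sigma q=\frac{m(1+p+q)-1/(2-p)}{2(m-1)(1+q)}+\frac{(m-2)q(1-q)^m}2$$
is at least $\frac{1+p+q}{2(1+q)}\ge\frac12+\frac p3$ and at most $1+p+\frac{1-p}2\le2$. Also
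$$D=1-q(1-p)\Bigl(\frac k{2(1+q)}-\frac1{2-p}\Bigr)\in[\tfrac12,1],$$
because $k\ge2(1+q)$ and $kq\le1+q$. So the numerator in $\epsilon_0$ is positive, and
$$p^2>\sigma(2-p+p^2)\ge q\bigl(\tfrac12+\tfrac p3\bigr)(2-p+p^2)\ge q.$$
Theorem 3.4 now gives the equivalence.

If $p^2\ge6q$, the same bounds give $e^{\epsilon_0}\ge1/q$. If $p^2<6q$, then $z=p/q$ satisfies $z^2<6(z+m)$, so $z<3+\sqrt{6k+3}$. Either sufficient condition therefore gives $e^{\epsilon_0}\ge p/q$, and hence (3). ∎

For example, when $k\le80$ the corollary covers every $\epsilon_0\ge3.22$. For fixed $k$ and $q\to0$, the published budget is $2\ln(1/q)+O(1)$, while the least budget allowed by (3) with $\delta=\delta_0$ is $\ln(1/q)+o(1)$.

Definition 2.2 tests single outputs, so it is weaker than the usual definition [3], which tests sets. Lemma 3.1 alone gives a guarantee in the usual sense, with no traceability assumption.

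**Corollary 3.6.** For all neighbors and every measurable set $O$,
$$\Pr[\mathcal A(S)\in O]\le\frac pq\Pr[\mathcal A(S')\in O]+4(1-p).$$
No finite multiplier allows an additive term below $(1-p)/2$.

*Proof.* The event $F$ holds unless $Z_i\ne i$, or $Z_j\ne j$, or some earlier step proposes $i$ or $j$. A union bound gives $\Pr[F^c]\le2(1-p)+2mq=4(1-p)$. Now apply Lemma 3.1.

For the lower bound, let $\mathbf e_a$ be the binary series with a single $1$, at position $a$. On input $\mathbf e_k$, the $1$ is released before time $k$ with probability $1-(1-q)^m\ge mq/(1+mq)\ge(1-p)/2$. On the neighboring input $\mathbf e_{2k-1}$, this is impossible. ∎

## IV. Evaluation of the Published Guarantee

We now show that both restrictions in Corollary 3.5 are needed.

**Proposition 4.1.** For all $k\ge3$, all admissible $p,q$ and every finite $\epsilon$, StaSwitch violates $(\epsilon,\delta_0)$-TLDP.

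*Proof.* Take $S=\mathbf e_k$, $S'=\mathbf e_{k+1}$ and $R=\mathbf e_1$. The probabilities in (1) are $q$ and $0$, so $\delta\ge q$ is necessary. In (2), however, every $q_l\le q$, and $q_m=qP_b^0>0$. Hence $\mathcal P_{-l}\le q(1-q_m)$ for $1\le l\le m$, and $\delta_0<q$. ∎

Raising $\delta_0$ to $q$ does not repair the theorem, even if an initial warm-up period is also excluded. The next example uses a window length from the experiments of [1].

**Proposition 4.2.** Let $k=80$, $p=1/8$ and $q=7/632$. Then $\epsilon_0>0$, and (1) fails for $(\epsilon_0,q)$ both on a traceable pair and on the pair $\mathbf e_i,\mathbf e_{i+m}$ for every $i$.

*Proof.* Substitution gives
$$0.4148<(1-q)^{79}<0.4149,\qquad 0.00821<\sigma<0.00823,\qquad 0.621<D<0.622.$$
Therefore $1<e^{\epsilon_0}<2$. Since $2q(p+q)+q<0.0141<p^2$, the traceable pair at the end of the proof of Theorem 3.4 violates (1).

Next take $S=R=\mathbf e_i$ and $S'=\mathbf e_{i+m}$. Let $\theta_i\ge(1-q)^m>0.41$ be the probability that item $i$ is the head at step $i$. No older head can reach position $i+m$, so the probabilities in (1) are $p\theta_i$ and $q\theta_i$. But $(p-2q)\theta_i>0.04>q$. ∎

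## V. Related Work

**Temporal Perturbation.** TLDP is due to Ye *et al.* [2], and Mao *et al.* [4] study it for series with anomalies. The closest work is [1], from which we take the mechanism and the idea of following the two exchanged values. We know of no other proof or correction of its privacy theorem. The mechanism can be viewed as a biased, windowed form of the Fisher–Yates shuffle [5].

**Proof Techniques.** Lemma 3.1 is an instance of randomness alignment, in which a few random choices are changed so that neighboring inputs give the same output. This method was formalized by Zhang and Kifer [6] and is closely related to the coupling proofs of Barthe *et al.* [7]. Charging exceptional outcomes to $\delta$, summing over paths, and backward induction on a potential are standard techniques.

## VI. Conclusion

The published privacy theorem of StaSwitch is false as stated. For traceable neighbors, a three-case argument gives the exact budget and recovers the published constants whenever they are valid. For arbitrary neighbors and sets of outputs, the budget $\ln(p/q)$ holds with $\delta=4(1-p)$, and this $\delta$ is optimal up to a factor of $8$.

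We leave two variants undecided. One is whether $(\epsilon_0,q)$ is valid for all neighbors when $\epsilon_0$ is large. The other is whether (3) can be relaxed for traceable neighbors that lie far from the start of the series.
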